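# Classification of Noisy Data with Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A test sequence can be matched to the correct one of two training sequences even when the alphabet size is nearly the square of the blocklength, because symbols repeat long before the sources can be learned. Results of this kind assume that a repeat is visible. We remove that assumption: each symbol has an unknown random codeword, and each of its occurrences is observed through a noisy channel. For an arbitrary channel, and for sources whose probabilities are polynomially smaller than the reciprocal of the blocklength, we give a necessary and sufficient condition for universally consistent classification. The condition counts repeats of every multiplicity, each discounted by the chance that it can be recognized. For memoryless channels it yields a single-letter formula for the critical alphabet growth rate. On finite channel alphabets this rate is achievable without knowing the channel, and it is quadratic exactly when the rate of the codebook is at most the mutual information between two noisy copies of one letter. Super-linear growth can be handled at every rate, even above capacity. Pairwise comparisons are optimal in Gaussian noise, but for every $j$ there is a channel whose threshold is set by $j$-fold repeats.

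## I. Introduction

Imagine that we hold one recording on each of two topics, in a language we do not know, and must decide which topic a third recording concerns. Call the recordings $\mathbf X$, $\mathbf Y$ and $\mathbf Z$, and suppose each contains $n$ words.

If the recordings come with transcripts, this is the problem of Kelly, Wagner, Tularak and Viswanath [1]. To reflect the prevalence of rare words, they let the vocabulary grow as $n^\alpha$, with all word probabilities of the same order. They showed that reliable classification is possible exactly when $\alpha<2$. For $1<\alpha<2$ almost every observed word occurs only once, and the decision rests on the few that occur twice.

Without transcripts we cannot see which words occur twice. Two utterances of one word differ, and among the $n^2$ pairs of utterances many unrelated ones sound alike. The same difficulty arises with handwriting, sequencing reads and images. One might first cluster the observations into words, but with most words seen once there is almost nothing to cluster. It is therefore unclear whether classifying without learning is a robust phenomenon or an artifact of exact symbols.

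### A. Contributions

We give each of $m$ words an unknown random codeword and pass every occurrence through a channel. Let $L_j$ be the likelihood ratio between $j$ outputs of one random codeword and $j$ outputs of independent ones. For homogeneous sources with $m=\Theta(n^\alpha)$ and $\alpha>1$, we prove that universally consistent tests exist if and only if

$$\sum_{j\ge2}\frac{n^j}{m^{j-1}}\;\mathbb E\Big[\min\Big(1,\frac{L_j}{m^{j-1}}\Big)\Big]\to\infty, \tag{1}$$

where the expectation is over $j$ outputs of one codeword. The channel is arbitrary and may change with $n$. The full result (Theorems 1 and 2) also allows unequal training and test lengths, and probabilities of different orders. The same sum determines how many samples reveal that a generator draws on only $m$ stored examples (Theorem 3).

Evaluating (1) shows three effects with no noiseless counterpart.

- For a memoryless channel, the critical exponent is an explicit function of the codebook rate and of Rényi divergences (Theorem 4). It leaves the value 2 at the mutual information between two outputs, rather than at capacity, and it never falls to 1.
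- In Gaussian noise only the term $j=2$ matters, and the exponent takes a simple form (Theorem 5).
- In general no term can be omitted. For each $j\ge3$ we exhibit a channel with threshold $j/(j-1)$, near which statistics of order below $j$, including kernel statistics, have vanishing signal-to-noise ratio (Theorem 6).

For finite output alphabets we attain the critical exponent without knowledge of the channel or the vocabulary size (Theorem 7).

### B. Related Work

Classification from training sequences on a fixed alphabet goes back to Ziv [2] and Gutman [3]. The large-alphabet threshold is from [1], whose converse adapts a construction of Paninski [4]. Huang and Meyn [5] treated unequal lengths. Gerber and Polyanskiy [6], Gerber, Han and Polyanskiy [7], and Kumar, Pote and Scarlett [8] developed the minimax theory further. In the related closeness problem, inhomogeneous sources require a sample size equal to the $2/3$ power of the alphabet size [9], [10]. We borrow from that work the device of hiding light symbols behind heavier ones. In all of these discrete models, symbols are observed exactly.

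Kernel tests [11], [12] are the usual replacement for counting repeats when observations never coincide. Arora, Risteski and Zhang [13] used near-duplicates in a heuristic birthday test for generative models. Detection of correlated databases [14], [15] concerns a hidden matching of noisy pairs, which resembles our term $j=2$.

A single output of a random codebook is the subject of soft covering [16], [17], recently viewed as a testing problem by Merhav [18]. Lemma 4 below is a multi-index version of the truncated second moment argument of soft covering. Romanov, Bendory and Ordentlich [19] studied learning a random Gaussian codebook from unlabeled outputs, and found a transition at capacity. We work with far fewer observations than codewords, where such learning is impossible.

### C. Outline

Section II sets up the problem, and Section III proves the general criterion. Section IV evaluates it for particular channels. Section V treats unknown channels, and Section VI lists what remains open. Two calculations are placed in the appendices.

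## II. Definitions and Problem Statement

Logarithms are natural, $[j]=\{1,\dots,j\}$, and $d_{\rm TV}$ is total variation distance. All objects may depend on $n$, which we usually suppress. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We call the symbols of the source alphabet $\mathcal A$ *words*.

**Definition 1.** *Let $m\le k$. A sequence of pairs of distributions $(p,q)$ on alphabets of size $k$ is a $(k,m)$-source pair if, for some constant $\hat c$,*

$$\max_a\max(p(a),q(a))\le \hat c/m\qquad\text{and}\qquad\liminf_{n\to\infty}\|p-q\|_1>0. \tag{2}$$

We call the case $k=m$ *homogeneous*. With $m=\Theta(n^\alpha)$ it contains the $\alpha$-large-alphabet pairs of [1].

Let $W$ be a channel with input distribution $P_U$ and output distribution $P$. We assume $W(\cdot|u)\ll P$ for almost every $u$, which is automatic for discrete outputs. Let

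$$P_j=\int W(\cdot|u)^{\otimes j}\,dP_U(u),\qquad L_j=\frac{dP_j}{dP^{\otimes j}}.$$

For outputs $v_S=(v_s)_{s\in S}$ indexed by a nonempty set $S$, put

$$r_S=\frac{L_{|S|}(v_S)}{m^{|S|-1}},\qquad \theta_j=\mathbb E_{P_j}\big[\min(1,r_{[j]})\big],\qquad \bar\theta_j=\sum_{i=2}^j\theta_i .$$

Thus $r_S=1$ for singletons and $\bar\theta_1=0$. With $m$ equally likely words, $r_S$ is essentially the posterior odds that the outputs share one word rather than having distinct words. So $\theta_j$ measures how recognizable a $j$-fold repeat is.

### A. Problem Statement

Codewords $(U_a)_{a\in\mathcal A}$ are drawn i.i.d. from $P_U$, once and for all. An *observation from $p$* is produced by drawing a word $a\sim p$ and then an output from $W(\cdot|U_a)$. Only the output is revealed, and observations are independent given the codebook.

The training sequences $\mathbf X$ and $\mathbf Y$ consist of $N$ observations from $p$ and from $q$ respectively. The test sequence $\mathbf Z$ consists of $n$ observations, from $p$ under $\mathcal H_0$ and from $q$ under $\mathcal H_1$. A test may be randomized and may depend on $k,m,P_U,W$. It does not know $p$, $q$ or the codebook.

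**Definition 2** (Universal Consistency). *A sequence of tests is universally consistent if, for every $(k,m)$-source pair, its error probability averaged over the codebook tends to zero under both hypotheses.*

Write $M=\max(N,n)$. Throughout Section III we assume that, for some fixed $\eta\in(0,1)$,

$$N\to\infty\qquad\text{and}\qquad M\le m^{1-\eta}. \tag{3}$$

The quantity that governs the problem is

$$\Psi=\sum_{j\ge2}\nu_j\Big(\frac mk\Big)^{2(j-1)}\theta_j,\qquad\text{where }\ \nu_j=\frac{N\min(N,n)M^{j-2}}{m^{j-1}}. \tag{4}$$

For $k=m$ and $N=n$ this is the sum in (1). Let $J=\lfloor1/\eta\rfloor+1$. Since $\nu_j\le m^{1-\eta j}$, the terms with $j>J$ total $o(1)$.

## III. Testing through an Arbitrary Channel

### A. Achievability

Our test sums, over $j$-tuples of observations, a signed weight times the probability that the tuple comes from a single word.

For a partition $\pi$ write $r_\pi=\prod_{B\in\pi}r_B$ and $L_\pi=\prod_{B\in\pi}L_{|B|}(v_B)$. Let $\Xi_S$ be the sum of $r_\pi$ over all partitions of $S$, with $\Xi_\emptyset=1$, and define

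$$K_S=r_S/\Xi_S,\qquad K=K_{[j]}.$$

Fix $j\in\{2,\dots,J\}$. Set $N_1=N/(4j)$, $N_2=\min(N,n)/(4j)$, and $N_s=M/(4j)$ for $s\ge3$. Fill $j$ *slots* with disjoint batches of observations. Each batch in slot $s$ has an independent Poisson$(N_s)$ size.

- Slot 1 has a batch from $\mathbf X$ with weight $1$ and a batch from $\mathbf Y$ with weight $-1$.
- Slot 2 has a batch from $\mathbf Z$ with weight $2$, and batches from $\mathbf X$ and $\mathbf Y$ with weight $-1$.
- Each further slot has one batch of weight $1$, from $\mathbf X$ if $N\ge n$ and from $\mathbf Z$ otherwise.

The data run out with probability $o(1)$, so we may analyze the test as if they were unlimited. Let

$$F=\sum_\tau \operatorname{wt}(\tau)\,K(V_\tau),$$

where $\tau$ selects one observation from each slot, $V_\tau$ lists their values, and $\operatorname{wt}(\tau)$ is the product of their weights. For $j=2$ and no noise, this is a split-sample form of the $L_2$ statistic of [1].

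**Theorem 1.** *Assume (3), and let $j\le J$ index the largest of the terms $2,\dots,J$ in (4). If $\Psi\to\infty$, then the test that declares $\mathcal H_0$ when $F>0$ is universally consistent.*

The proof uses three lemmas. Below, $S^c=[j]\setminus S$, and $P^S$ is the product of copies of $P$ indexed by $S$.

**Lemma 1.** *Let $\emptyset\ne S\subseteq[j]$.*

1. $\int K\,\Xi_{S^c}\,dP^{S^c}\le m^{-|S^c|}K_S$.
2. *If $|S|\ge2$, then $K_S\le\min(1,r_S)$ and $\int K_S^2\,\Xi_S\,dP^S\le m^{1-|S|}\theta_{|S|}$.*
3. *If $\pi$ partitions a subset of $[j]$ and $B\in\pi$, then $Kr_\pi\le r_{[j]}K_B$.*
4. $\mathbb E_{P_j}K\ge c(\theta_j-2^j\bar\theta_{j-1})$.

*Proof:* Keeping only the partitions that separate $S$ from $S^c$ gives $\Xi_{[j]}\ge\Xi_S\Xi_{S^c}$. Together with $\int r_{[j]}\,dP^{S^c}=m^{-|S^c|}r_S$, this proves 1). Together with $r_\pi\le r_B\Xi_{B^c}$, it proves 3).

For 2), note that $\Xi_S\ge1+r_S$ and $K_S^2\Xi_S=K_Sr_S$.

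For 4), a proper subset $B$ with $|B|\ge2$ has $r_B>1$ with $P_j$-probability at most $\theta_{|B|}$. If there is no such subset, then $\Xi_{[j]}\le C+r_{[j]}$, so $K\ge c\min(1,r_{[j]})$. ■

Put $\delta=p-q$, and let $g\in\{p,q\}$ be the source used in the slots $s\ge3$. The expected total weight of word $a$ in slot $s$ is $N_sw_s(a)$, where

$$w_1=\delta,\qquad w_2=\pm\delta,\qquad w_s=g\quad(s\ge3).$$

Here and below the upper sign applies under $\mathcal H_0$.

Let $D$ be a set of at most $j$ words and $\pi$ a partition of $S$. Define $c^D_\pi$ as the sum of $\prod_{s\in S}w_s(a_s)$ over the tuples of words outside $D$ whose pattern of equalities is $\pi$. Then

$$|c_\pi^D|L_\pi\le Cr_\pi,\qquad\text{and}\qquad |c_\pi^D|L_\pi\le Cr_\pi/m\ \text{ if }\{1\}\in\pi\text{ or }\{2\}\in\pi. \tag{5}$$

Indeed, each block $B$ contributes a factor of at most $2(\hat c/m)^{|B|-1}$. If $\{1\}$ or $\{2\}$ is a block, sum over its word first. Since $\sum_a\delta(a)=0$ and at most $2j$ words are excluded, that sum is $O(1/m)$.

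The next two lemmas use only the first condition in (2), and hold for any finite alphabet. Their proofs also apply when $K$ is replaced in $F$ by any function lying between $cK$ and $CK$.

**Lemma 2.** *With $\Gamma=m^{j-1}\sum_a\delta(a)^2g(a)^{j-2}$,*

$$\pm\mathbb EF\ge c\,\nu_j\Gamma\,(\theta_j-2^j\bar\theta_{j-1})-C\nu_j\bar\theta_{\lfloor j/2\rfloor}-o(1).$$

*Proof:* After averaging over the codebook, a tuple of words with pattern $\pi$ produces outputs with density $L_\pi$. Hence

$$\mathbb EF=\Big(\prod_sN_s\Big)\sum_\pi c^\emptyset_\pi\int KL_\pi\,dP^{[j]},$$

where $\pi$ runs over the partitions of $[j]$, and $\prod_sN_s=(4j)^{-j}m^{j-1}\nu_j$. There are three kinds of partition.

If slots 1 and 2 share a block, then $\pm c_\pi^\emptyset\ge0$. Of these we keep only the one-block partition, which gives the first term of the bound by Lemma 1(4).

If $\{1\}$ or $\{2\}$ is a block, then (5) and Lemma 1(3) bound the summand by $(C/m)\int r_{[j]}\,dP^{[j]}=Cm^{-j}$. The contribution is $O((M/m)^j)=o(1)$.

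Otherwise slots 1 and 2 lie in different blocks of size at least two. One of these blocks, $B$, has $|B|\le j/2$. The summand is then at most $C\int r_{[j]}K_B\,dP^{[j]}\le Cm^{1-j}\theta_{|B|}$ in absolute value. ■

**Lemma 3.** *Under either hypothesis, $\operatorname{Var}F\le C\nu_j\bar\theta_j+o(1)$.*

*Proof:* The calculation is in Appendix A. ■

*Proof of Theorem 1:* Let $\Psi_j$ be the $j$th term of (4), so that $\Psi_j\to\infty$. By the choice of $j$,

$$\theta_i\le\theta_j\Big[\frac Mm\Big(\frac mk\Big)^2\Big]^{j-i},\qquad 2\le i<j .$$

Therefore $\bar\theta_{j-1}=o(\theta_j)$ and $\bar\theta_{\lfloor j/2\rfloor}=o((m/k)^j\theta_j)$.

On the words where $g$ is the larger of the two sources we have $g\ge|\delta|$, and $|\delta|$ sums to $\|\delta\|_1/2$ over these words. Hölder's inequality gives

$$\Gamma\ge(\|\delta\|_1/2)^j(m/k)^{j-1}.$$

For large $n$, Lemmas 2 and 3 now yield $\pm\mathbb EF\ge c\nu_j\theta_j(m/k)^{j-1}$ and $\operatorname{Var}F\le C\nu_j\theta_j$. By Chebyshev's inequality, $F$ has the wrong sign or vanishes with probability at most $C/\Psi_j\to0$. ■

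### B. Converse

A test could combine the observations in far more elaborate ways than $F$ does. We show that this never helps.

**Theorem 2** (Converse). *Assume (3). If $\Psi$ does not tend to infinity, then no universally consistent test exists.*

Without noise $\theta_j=1$, and $\Psi$ has order $N\min(N,n)m/k^2$. For $k=m$, Theorems 1 and 2 then reduce to the thresholds of [1] and [5].

The idea of the proof is that the words seen once supply a background of independent outputs, in which the repeats can be hidden one at a time. Define

$$G_j=\{v: r_S\le1\text{ for all }\emptyset\neq S\subseteq[j]\},\qquad\gamma_j=P_j(G_j^c)\le2^j\bar\theta_j .$$

**Lemma 4.** *Suppose $\gamma_j<1$, and let $(V_1,\dots,V_j)\sim P_j(\cdot\,|G_j)$. For each $s$, insert $V_s$ at a uniform position in its own list of Poisson$(b_s)$ independent samples from $P$. Replacing $(V_1,\dots,V_j)$ by independent samples from $P$ changes the joint law of the lists, in total variation, by at most*

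$$\frac1{1-\gamma_j}\Bigg(\sum_{s}\frac{\gamma_j}{b_s}+\sum_{|S|\ge2}\frac{m^{|S|-1}\theta_{|S|}}{\prod_{s\in S}b_s}\Bigg)^{1/2}.$$

*Proof:* Condition on the final lengths $d_s$ of the lists, and put $f=L_j\mathbf 1_{G_j}$. The likelihood ratio with respect to the independent version is $(1-\gamma_j)^{-1}$ times the average of $f$ over all choices of one entry from each list.

Under the independent version, two choices that agree exactly on $S$ give values of $f$ with covariance $\operatorname{Var}f_S$, where $f_S=\int f\,dP^{S^c}$. So the average has variance at most

$$\sum_{S\ne\emptyset}\frac{\operatorname{Var}f_S}{\prod_{s\in S}d_s}.$$

If $|S|\ge2$, then $f_S\le L_{|S|}\mathbf 1\{r_S\le1\}$, whence $\operatorname{Var}f_S\le m^{|S|-1}\theta_{|S|}$. If $|S|=1$, then $0\le f_S\le1$, whence $\operatorname{Var}f_S\le\mathbb E(1-f_S)=\gamma_j$. The claim follows from Cauchy–Schwarz and $\mathbb E[1/d_s]\le1/b_s$. ■

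A *cluster of type* $t=(x,y,z)$ consists of $|t|=x+y+z$ outputs with joint law $P_{|t|}$. Of these, $x$, $y$ and $z$ are placed in three multisets, which represent $\mathbf X$, $\mathbf Y$ and $\mathbf Z$. Given $\lambda=(\lambda_t)_{1\le|t|\le J}$, let $\mathsf Q_\lambda$ be the law of the multisets formed from independent Poisson$(\lambda_t)$ numbers of independent clusters. Put

$$\beta_t=m(N/m)^{x+y}(n/m)^z .$$

**Lemma 5.** *Suppose that $\lambda^0_t=\Theta(\beta_t)$ and $\lambda^1_t=O(\beta_t)$ for every $t$, and that the expected size of each multiset under $\lambda^0$ and $\lambda^1$ differs by $o(1)$. If*

$$\Delta=\sum_{|t|\ge2}|\lambda_t^0-\lambda_t^1|\sqrt{\bar\theta_{|t|}/\beta_t}$$

*is bounded, then $d_{\rm TV}(\mathsf Q_{\lambda^0},\mathsf Q_{\lambda^1})\le C\Delta+o(1)$.*

*Proof:* Let $n_*$ denote the nominal size of a multiset, that is, $N$, $N$ or $n$. Every type with $|t|\ge2$ that contributes to this multiset has $\beta_t=o(n_*)$. Consequently, under both laws the multiset receives a Poisson number of singleton clusters with mean $\Theta(n_*)$.

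Call a cluster of size $j\ge2$ *concealed* if its outputs lie in $G_j$, and *conspicuous* otherwise. The counts of the two kinds are independent Poisson variables. We modify the two laws in three steps.

*Step 1: conspicuous clusters.* Under $\lambda^1$, change their mean counts from $\lambda_t^1\gamma_{|t|}$ to $\lambda_t^0\gamma_{|t|}$. Poisson laws with means $a$ and $b$ are within $|\sqrt a-\sqrt b|$ in total variation, so this costs at most $C\Delta$. The expected size of a multiset moves by at most $J\sum_t|\lambda_t^0-\lambda_t^1|\gamma_{|t|}$, summed over the types that contribute to it. This is at most $C\Delta\max_t\sqrt{\beta_t}=o(\sqrt{n_*})$.

*Step 2: concealed clusters.* Split those of type $t$ into a common part, with mean count $\min(\lambda^0_t,\lambda^1_t)(1-\gamma_{|t|})$, and an independent surplus. The surplus is present under only one of the laws, and has mean count $|\lambda_t^0-\lambda_t^1|(1-\gamma_{|t|})$.

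Replace the surplus clusters, one at a time, by independent samples from $P$. To bound the cost of one replacement, divide the singletons of each multiset at random into $J$ lists. Give each output of the cluster its own list in the appropriate multiset, and apply Lemma 4. All other material is independent and is added identically on both sides, so it cannot increase the distance.

For every nonempty set $S$ of outputs of the cluster, $m^{1-|S|}\prod_{s\in S}b_s\ge c\beta_t$. One replacement therefore costs at most $C(1-\gamma_{|t|})^{-1}\sqrt{\bar\theta_{|t|}/\beta_t}$. The expected total cost is at most $C\Delta$.

*Step 3: unattached samples.* Both laws now consist of identically distributed retained clusters and, independently of these, some number of i.i.d. samples from $P$ in each multiset. That number is a Poisson variable with mean $\Theta(n_*)$, plus a surplus with mean and variance $o(n_*)$. Its expectations under the two laws differ by $o(\sqrt{n_*})$.

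Condition on the surplus, which is within $o(\sqrt{n_*})$ of its mean with probability tending to one. The local limit theorem for the Poisson distribution shows that, under either law, the three numbers are within $o(1)$ in total variation of the same three independent Poisson variables. ■

*Proof of Theorem 2:* Pass to a subsequence on which $\Psi$ is bounded, and fix $\epsilon\in(0,1/2]$. Take $m_0=\lfloor m/2\rfloor$ *heavy* words of mass $1/m_0$ each, and $k_0=\lfloor k/2\rfloor$ *light* words. In the measure $\mu$, each light word has mass $1/k_0$. In the measure $\mu'$, light word $a$ has mass $(1+\epsilon\xi_a)/k_0$, where the $\xi_a$ are independent random signs. With probability tending to one, the normalizations of $\mu$ and $\mu'$ have probabilities at most $3/m$ and are $\epsilon/4$ apart in $L_1$.

Under $\mathcal H_0$, generate $(\mathbf X,\mathbf Y,\mathbf Z)$ from $(\mu,\mu',\mu)$. Under $\mathcal H_1$, use $(\mu,\mu',\mu')$ if $n\le N$ and $(\mu',\mu,\mu)$ if $n>N$. Let each word occur in each sequence a Poisson number of times, with mean equal to its mass times the nominal length. With probability tending to one, the resulting sequences exceed their nominal lengths, and can be randomly ordered and truncated.

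A universally consistent test has vanishing worst-case error over the pairs satisfying (2) with fixed constants, since we may choose a nearly worst pair for each $n$. It would thus distinguish these two experiments with vanishing error. We show that they are close.

The expected number of observations belonging to words seen more than $J$ times is $O(m(M/m)^{J+1})=o(1)$, so we discard them. Within the heavy group, and within the light group, the words produce i.i.d. clusters, each nonempty with probability $O(M/m)$. A binomial law is within its success probability of the Poisson law with the same mean [20]. Hence the two experiments are within $o(1)$ of laws $\mathsf Q_{\lambda^0}$ and $\mathsf Q_{\lambda^1}$, where $\lambda_t^h$ is the expected number of words of type $t$ under $\mathcal H_h$. These satisfy the first two hypotheses of Lemma 5, with constants independent of $\epsilon$.

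We claim that, for $|t|\ge2$,

$$|\lambda_t^0-\lambda_t^1|\le C\epsilon^2(m/k)^{|t|-1}\min(\beta_t,\nu_{|t|}). \tag{6}$$

Only light words contribute to the difference. It equals $\mathbb E\phi(1+\epsilon\xi)$, where $\phi(w)$ is $k_0$ times a difference of two products of three Poisson probabilities, and $\phi(1)=0$. It is therefore at most $\epsilon^2\sup_{[1/2,3/2]}|\phi''|$ in absolute value, and in all cases

$$|\phi''|\le C(m/k)^{|t|-1}\beta_t .$$

This proves (6) when $n\le N$ and $z\ge1$, and when $n>N$ and $x+y\ge2$, since then $\beta_t\le\nu_{|t|}$. Three cases remain.

- If $n\le N$ and $z=0$, then $\phi$ has the factor $e^{-n/k_0}-e^{-nw/k_0}$. The bound on $\phi''$ gains a factor $n/k$, and $\beta_tn/k\le\nu_{|t|}$.
- If $n>N$ and $x+y=1$, then $\phi$ is proportional to $(w-1)e^{-Nw/k_0}$. The bound gains a factor $N/k$, and $\beta_tN/k\le\nu_{|t|}$.
- If $n>N$ and $x=y=0$, then $\phi=0$.

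Since $\nu_j(m/k)^{2(j-1)}$ decreases in $j$, (6) gives

$$\Delta\le C\epsilon^2\sum_{j=2}^J\sqrt{\nu_j(m/k)^{2(j-1)}\bar\theta_j}\le C\epsilon^2\sqrt\Psi .$$

For small enough $\epsilon$, Lemma 5 shows that the two experiments are eventually within $1/2$ in total variation. No test can then be universally consistent. ■

### C. Detecting a Finite Vocabulary

The same lemmas determine when a noisy birthday test can succeed.

**Theorem 3.** *Assume (3), with $k=m$ and $N=n$. Let $\mathsf M$ be the law of $n$ observations from the uniform distribution on $m$ words, averaged over the codebook. Then $d_{\rm TV}(\mathsf M,P^{\otimes n})$ tends to $0$ if $\Psi\to0$, and to $1$ if $\Psi\to\infty$.*

*Proof:* For the first claim, Poissonize as above with all three sequences drawn from the uniform source. Apply Lemma 5 with $\lambda^1$ supported on singletons. Then $\Delta\le C\sqrt\Psi$.

For the second, use the two halves of the sample as $\mathbf X$ and $\mathbf Z$, simulate $\mathbf Y$ from $P$, and compute $F$. For fixed $n$, independent samples from $P$ are the total variation limit of observations from a uniform source on a growing set of new words. So Lemmas 2 and 3 apply. Under $\mathsf M$ we have $\Gamma\ge1$, and $F\ge c\Psi$ with probability tending to one. Under $P^{\otimes n}$ we may take $p=q$, so $F$ has mean zero and variance $O(\Psi)$. ■

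## IV. Critical Growth Rates

In this section the sources are homogeneous. Unless stated otherwise, $N=n$ and $m=\Theta(n^\alpha)$ with $\alpha>0$.

### A. Memoryless Channels

Fix a single-letter input distribution and channel with $I(U;V)>0$. Let each codeword consist of $\ell$ i.i.d. letters, sent over the memoryless extension of the channel, and suppose $\ell^{-1}\log m\to R\in(0,\infty)$. In this subsection and the next, $P_j$ and $L_j$ refer to a single letter, and $V_1,V_2,\dots$ are conditionally independent outputs for one input $U$. Define

$$\psi_j(\rho)=\log\mathbb E_{P_j}[L_j^\rho]=\rho D_{1+\rho}(P_j\|P^{\otimes j}),\qquad E_j(R)=\sup_{0\le\rho\le1}\big[\rho(j-1)R-\psi_j(\rho)\big],$$

where $D_{1+\rho}$ is the Rényi divergence.

**Theorem 4.** *Let*

$$\alpha^*(R)=\max_{j\ge2}\ \frac{jR}{(j-1)R+E_j(R)}. \tag{7}$$

*Then $1<\alpha^*(R)\le2$. Universally consistent tests exist if $\alpha<\alpha^*(R)$, and do not exist if $\alpha>\alpha^*(R)$.*

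*Proof:* Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\log L_j-(j-1)R$ under $P_j$, with cumulant generating function $\Lambda$. Then

$$\theta_j=e^{o(\ell)}\,\mathbb E\min\big(1,e^{\zeta_1+\dots+\zeta_\ell}\big).$$

The inequality $\min(1,x)\le x^\rho$ gives $\theta_j\le e^{-\ell E_j(R)+o(\ell)}$. Cramér's lower bound, which needs no moment assumption [21, Th. 2.2.3], gives

$$\liminf\ell^{-1}\log\theta_j\ge-\inf_x\big[\Lambda^*(x)+\max(0,-x)\big].$$

By Fenchel duality, the right side equals $\inf_{0\le\rho\le1}\Lambda(\rho)=-E_j(R)$. The $j$th term of $\Psi$ is therefore

$$\exp\big\{\ell\,[\,jR/\alpha-(j-1)R-E_j(R)+o(1)\,]\big\}.$$

If $V_1$ and $V_2$ were independent, then $W(A|U)$ would have zero variance for every event $A$, contradicting $I(U;V)>0$. Jensen's inequality thus gives $E_2(R)\le\max(0,R-I(V_1;V_2))<R$, so the ratio in (7) exceeds 1 at $j=2$. The $j$th ratio is at most $j/(j-1)$, so the maximum is attained and is at most 2.

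For $\alpha>1$ the result follows from Theorems 1 and 2. For $\alpha\le1$, discard observations until the exponent lies in $(1,\alpha^*(R))$. ■

Two different information quantities mark the rates at which noise is harmless.

**Corollary 1.** *Suppose the channel alphabets are finite.*

1. *$\alpha^*(R)=2$ if and only if $R\le I(V_1;V_2)$.*
2. *Let $\ell^{-1}\log N\to R_N>0$ and $\ell^{-1}\log n\to R_n>0$, with $\max(R_N,R_n)\ge R$. If $R<I(U;V)$, then the noiseless condition $R_N+\min(R_N,R_n)>R$ suffices for universal consistency.*

*Proof:* We have $\alpha^*(R)=2$ exactly when $E_2(R)=0$. The function $\psi_2$ is convex, with $\psi_2(0)=0$ and $\psi_2'(0)=I(V_1;V_2)$. This proves 1).

For 2), the slope $\psi_j'(0)=jI(U;V)-I(U;V_1,\dots,V_j)$ exceeds $(j-1)R$ for some $j$, and then $E_j(R)=0$. Truncate any sequence longer than $e^{\ell(R-\sigma)}$ to that length, obtaining exponents $R_N'$ and $R_n'$. The $j$th term of (4) has exponent

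$$R_N'+\min(R_N',R_n')-R-(j-2)\sigma,$$

which is positive for small $\sigma>0$. ■

### B. Gaussian Noise

Let $U\sim\mathcal N(0,\mathsf{snr})$, and let the channel add standard Gaussian noise. The two sources are then mixtures, with different weights, of the same $m$ spherical Gaussians with unknown random centers in $\mathbb R^\ell$. Put

$$\kappa=\frac{\mathsf{snr}}{1+\mathsf{snr}},\qquad I_2=I(V_1;V_2)=-\tfrac12\log(1-\kappa^2).$$

**Theorem 5.** *The maximum in (7) is attained at $j=2$. Thus*

$$\alpha^*(R)=\frac{2R}{R+\max_{0\le\rho\le1}\big[\rho(R-I_2)+\frac12\log(1-\rho^2\kappa^2)\big]}.$$

*In particular, $\alpha^*(R)=2$ for $R\le I_2$, and $\alpha^*(R)=R/(R-I_2)$ for $R\ge I_2+\kappa^2/(1-\kappa^2)$.*

*Proof:* The comparison of the ratios in (7) is carried out in Appendix B. ■

For example, at $\mathsf{snr}=1$ the exponent starts to fall at $R\approx0.144$. At the capacity $R\approx0.347$ it is still about $1.64$.

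### C. When Pairs Are Not Enough

Let each codeword be a uniformly random affine function $u$ on a finite field with $Q$ elements. The channel outputs $(x,u(x))$ for a uniform $x$. A word is thus a line, and an observation is a random point on it. When $m=o(Q)$, a receiver holding the codebook can identify the word behind almost every observation.

Say that a statistic has *order less than $j$* if it is a sum of functions, each depending on fewer than $j$ of the $3n$ observations. Kernel statistics with a fixed kernel have order two.

**Theorem 6.** *Fix $j\ge3$ and let $Q=\Theta(m^{(j-1)/(j-2)})$. Universally consistent tests exist if and only if $\alpha<j/(j-1)$.*

*Moreover, for $\alpha$ sufficiently close to $j/(j-1)$, every statistic $T$ of order less than $j$ satisfies, under either hypothesis,*

$$|\mathbb ET-\mathbb E_PT|\le o(1)\sqrt{\operatorname{Var}_PT}.$$

*Here the subscript $P$ means that all observations are i.i.d. from $P$. For statistics of order two, this holds for every $\alpha>1$.*

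*Proof:* Under $P_i$ we have $L_i=Q^{i-2}$, unless all $i$ points coincide. That event has probability $Q^{1-i}$, and on it $L_i=Q^{i-1}$. Hence $\theta_j=\Theta(1)$ and $\mathbb E_{P_i}L_i\le2Q^{i-2}$. For $2\le i<j$,

$$\nu_i\theta_i\le n^i\int r_{[i]}^2\,dP^{[i]}=O\big(m^{\,i/\alpha-i+(i-2)/(j-2)}\big). \tag{8}$$

At $\alpha=j/(j-1)$, the exponent in (8) equals $2(i-j)/(j(j-2))<0$. For $i=2$ it is negative whenever $\alpha>1$. So $\Psi$ is bounded for $\alpha\ge j/(j-1)$, while $\nu_j\theta_j\to\infty$ for $1<\alpha<j/(j-1)$. Theorems 1 and 2 give the first claim, with $\alpha\le1$ again handled by discarding data.

Now take the Hoeffding decomposition $T=\mathbb E_PT+\sum_{0<|S|<j}T_S$ under $P$. Under either hypothesis, the observations indexed by $S$ have density $\sum_\pi c_\pi L_\pi$, with $0\le c_\pi L_\pi\le Cr_\pi$. Partitions with a singleton block integrate to zero against $T_S$. By Cauchy–Schwarz,

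$$|\mathbb ET-\mathbb E_PT|^2\le C\operatorname{Var}_PT\cdot\sum_{i=2}^{j-1}\ \sum_{\pi}\ \prod_{B\in\pi}\Big(n^{|B|}\int r_B^2\,dP^B\Big),$$

where $\pi$ runs over the partitions of $[i]$ without singletons. Each factor tends to zero by (8). For order two, only $i=2$ occurs. ■

## V. Testing with an Unknown Channel

The statistic $F$ depends on the channel and on $m$. For a memoryless channel with finite output alphabet $\mathcal V$, neither needs to be known.

**Theorem 7.** *There is a sequence of tests, depending only on $\mathcal V$, $\ell$ and $n$, that is universally consistent in the setting of Theorem 4 for every input distribution, channel and rate, and every $\alpha<\alpha^*(R)$.*

*Proof:* Let $n'=\lfloor n/(2\ell+1)\rfloor$. A *candidate* consists of an order $j\le\log\log\ell$, powers of two $\tilde m\le n^2$ and $\tilde n\le n'$, and a distribution $\tilde P$ on $\mathcal V^j$ whose values are multiples of $1/\ell$. It runs the test of Section III on the first $\tilde n$ observations of each of three sequences. Its kernel is computed from $\tilde m$ and the $\ell$-fold products of the marginals of $\tilde P$, and is set to zero where undefined. There are $e^{o(\ell)}$ candidates.

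At least one candidate is consistent. Choose $\alpha'\in(\max(1,\alpha),\alpha^*(R))$, take $\tilde n=\Theta(m^{1/\alpha'})$ and $\tilde m=\Theta(m)$, and let $j$ be as in Theorem 1 for length $\tilde n$. Let $\tilde P$ have the same support as the single-letter law $P_j$, and differ from it by $O(1/\ell)$. Every $r_S$ is then reproduced within constant factors, and so is $K$. Lemmas 2 and 3 cover such kernels, so this candidate has vanishing error. Its conditional error given the codebook therefore tends to zero in probability.

Cut each training sequence into $2\ell+1$ pieces of length $n'$. In each of $\ell$ rounds, take two fresh pieces of $\mathbf X$ and two of $\mathbf Y$. Train every candidate on one piece of each, and record its errors on the other two. Given the codebook, the rounds are i.i.d. Hoeffding's inequality and a union bound show that, with probability tending to one, all conditional error probabilities are estimated within $o(1)$.

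Select the candidate with the fewest recorded errors, and apply it to $\mathbf Z$ and the unused training pieces. Its conditional error tends to zero in probability, which proves consistency. ■

## VI. Conclusions and Future Work

Classifying without learning does not require exact symbols. It requires only that the number of repeats, weighted by how recognizable they are, be large. It is not necessary for any individual repeat to be identifiable: $\theta_j$ may vanish polynomially fast while $\Psi$ diverges. Noise also changes which repeats matter. Without it, pairs determine the threshold, and with it, any multiplicity may do so.

Three cases lie outside our results. First, assumption (3) excludes frequent words. Theorem 2 remains a converse for sources that may contain them, but a matching test would have to normalize counts that it cannot observe. Second, for $R>I(U;V)$ we have not determined the trade-off between $N$ and $n$ when one of them exceeds $m$. Third, our codewords are independent. A codebook chosen to defeat the classifier may do better than a random one, and finding its threshold appears to be a problem in coding theory.

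## Appendix A. Proofs: Section III

*Proof of Lemma 3:* For a word $a$, let $\omega_a$ consist of $U_a$ and all observations in the slots that were produced by $a$. Because the batch sizes are Poisson, the $\omega_a$ are independent.

For a nonempty set $D$ of at most $j$ words, let $F_D$ be the part of $F$ coming from tuples that use every word of $D$. In the Hoeffding decomposition [22] with respect to $(\omega_a)$, the components of $F$ and $F_D$ indexed by $D$ coincide. Components indexed by more than $j$ words vanish. Hence

$$\operatorname{Var}F\le\sum_{D}\mathbb E\big[(\mathbb E[F_D|\omega_D])^2\big]. \tag{9}$$

Group the tuples of $F_D$ by the set $S$ of slots in which they use a word of $D$. Let $\mathcal T(S,D)$ be the set of choices of one observation from each slot in $S$ whose set of words is exactly $D$. Averaging over the other words gives

$$\mathbb E[F_D|\omega_D]=\sum_{S\neq\emptyset}\ \sum_{\tau\in\mathcal T(S,D)}\operatorname{wt}(\tau)\,h_{S,D}(V_\tau),$$

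where, with $\pi$ running over the partitions of $S^c$,

$$h_{S,D}=\Big(\prod_{s\notin S}N_s\Big)\sum_\pi c_\pi^D\int KL_\pi\,dP^{S^c}.$$

We claim that $|h_{S,D}|\le Ch_S\prod_{s\notin S}(N_s/m)$, where

$$h_S=\begin{cases}K_S,&|S|\ge2,\\[2pt] m^{-1}+\sum_{B\subseteq S^c,\,|B|\ge2}\mathbb E_{P_j}[K_B\,|\,V_S],&|S|=1.\end{cases}$$

For $|S|\ge2$ this follows from (5) and Lemma 1(1). For $|S|=1$, the set $S^c$ contains slot 1 or slot 2. The partition of $S^c$ into singletons thus gains the factor $1/m$ in (5). Every other partition has a block $B$ with $|B|\ge2$, and we apply Lemma 1(3) to that block. This proves the claim.

By Lemma 1(2), together with Jensen's inequality when $|S|=1$,

$$\int h_S^2\,\Xi_S\,dP^S\le Cm^{1-|S|}(\bar\theta_j+m^{-2}). \tag{10}$$

Let $T_D$ be the number of observations in the slots produced by words of $D$. It is Poisson with mean $o(1)$, whatever the codebook, and $|\mathcal T(S,D)|\le T_D^j$. Cauchy–Schwarz and the Mecke formula for Poisson processes [23] give

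$$\mathbb E\Big(\sum_{\tau\in\mathcal T(S,D)}h_S(V_\tau)\Big)^2\le\mathbb E\big[(T_D+|S|)^j\big]\ \mathbb E\sum_{\tau\in\mathcal T(S,D)}h_S(V_\tau)^2 .$$

The first factor on the right is bounded.

Each choice of one observation from every slot in $S$ belongs to exactly one $\mathcal T(S,D)$. The mean measure of the values of these choices has density at most $C\,\Xi_S\prod_{s\in S}N_s$ with respect to $P^S$. Summing over $D$ in (9) and using (10), we obtain

$$\operatorname{Var}F\le C\sum_{S\ne\emptyset}m\prod_{s\in S}\frac{N_s}m\prod_{s\notin S}\Big(\frac{N_s}m\Big)^2(\bar\theta_j+m^{-2})\le C\nu_j(\bar\theta_j+m^{-2}).$$

Since $\nu_j\le m$, the lemma follows. ■

## Appendix B. Proofs: Section IV

*Proof of Theorem 5:* Write $i=j-1$, and scale the outputs to unit variance. Under $P_j$, their covariance matrix has the eigenvalue $1+i\kappa$ once and the eigenvalue $1-\kappa$ with multiplicity $i$. An eigenvalue $1+x$ contributes $-\frac12[\rho\log(1+x)+\log(1-\rho x)]$ to $\psi_j(\rho)$, provided $\rho x<1$. Hence, for $\rho\in[0,1]$,

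$$-2\psi_j(\rho/i)=\frac\rho i\log(1+i\kappa)+\log(1-\rho\kappa)+\rho\log(1-\kappa)+i\log\Big(1+\frac{\rho\kappa}i\Big).$$

In particular,

$$\psi_2(\rho)=\rho I_2-\tfrac12\log(1-\rho^2\kappa^2)\ge\rho\kappa^2/2 .$$

Since $i\log(1+\rho\kappa/i)\ge\log(1+\rho\kappa)$,

$$2\big[\psi_j(\rho/i)-\psi_2(\rho)\big]\le\rho\int_0^\kappa\Big(\frac1{1+x}-\frac1{1+ix}\Big)dx\le\frac{(i-1)\rho\kappa^2}2\le(i-1)\psi_2(\rho).$$

Thus $\psi_j(\rho/i)\le\frac j2\psi_2(\rho)$. Let $\rho$ attain $E_2(R)$, and use $\rho/i$ in the definition of $E_j(R)$. Then

$$\frac{(j-1)R+E_j(R)}j\ge R-\frac{(1-\rho)R+\psi_j(\rho/i)}j\ge R-\frac{(1-\rho)R+\psi_2(\rho)}2=\frac{R+E_2(R)}2 .$$

So $j=2$ attains the maximum in (7).

Finally, the derivative of $\rho R-\psi_2(\rho)$ is $R-I_2-\rho\kappa^2/(1-\rho^2\kappa^2)$. The maximizer is $\rho=0$ in the first range of rates in the theorem, and $\rho=1$ in the second. ■
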